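\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Regret Trade-offs without Lipschitz Continuity:\\
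First-Order Lower Bounds for Relative-Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization (OCO), losses that are $L$-Lipschitz relative to a convex function $R$ admit sublinear regret. Zhou, Portella, Schmidt and Harvey showed that dual averaging with non-increasing step sizes $\eta_t$ has regret at most $K/\eta_T+\frac{L^2}{2}\sum_{t\le T}\eta_t$ against every point $z$ with $R(z)-\min R\le K$. For classical Lipschitz losses, adaptive algorithms improve greatly on bounds of this form while still using one gradient per round.

We show that in the relative setting they cannot. We construct a problem on which, for every first-order algorithm, there is a schedule $(\eta_t)$ such that the algorithm's worst-case regret is at least the bound above, for all $K$ and $T$ simultaneously. The slack is a factor $1-\delta$ and an additive $O_\delta(\log T)$ term, and the latter is unavoidable. Hence the constant $2$ in the anytime bound $2L\sqrt{KT}$ is optimal, and there is no parameter-free first-order algorithm. We also show that a first-order algorithm with logarithmic regret on relative strongly convex losses can be forced to suffer regret $\Omega(T/\log T)$ on convex ones.
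\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a repeated game on a convex set $\X$. In round $t$ a player commits to $x_t\in\X$, an adversary who has seen $x_t$ answers with a convex loss $f_t$, and the player pays $f_t(x_t)$. After $T$ rounds, the \emph{regret} against a comparison point $z\in\X$ is
\[
\Regret_T(z):=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(z)\bigr).
\]
The classical theory assumes that the losses are Lipschitz with respect to a norm. Building on \citet{Lu19}, \citet{Zhou20} assumed only that they are $L$-Lipschitz \emph{relative} to a convex function $R$, which we normalize to have minimum $0$. They proved that follow the regularized leader (FTRL) and dual averaging (DA) with non-increasing step sizes satisfy
\begin{equation}\label{eq:da}
\Regret_T(z)\le\frac{R(z)}{\eta_T}+\frac{L^2}{2}\sum_{t=1}^T\eta_t .
\end{equation}
Given a bound $K\ge R(z)$, this yields $L\sqrt{2KT}$ when $T$ is known and $2L\sqrt{KT}$ when it is not. They also proved an $O(\log T)$ bound for losses that are in addition strongly convex relative to $R$. Mirror descent attains it with a different choice of step sizes.

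For classical losses such bounds are only a starting point. With one gradient per round, parameter-free algorithms adapt to the size of $z$ at a logarithmic cost \citep{OP16,CO18}, and universal algorithms achieve $O(\sqrt T)$ and $O(\log T)$ regret without being told whether the losses are strongly convex \citep{EK16,WLZ19}. Both rely on replacing $f_t$ by its linearization at $x_t$, which is Lipschitz on all of $\X$. \citet[Section~4]{Zhou20} observe that linearization does not preserve relative Lipschitz continuity, and that DA is unaffected by this. We ask whether it affects the algorithms that improve on DA.

\paragraph{Our results.}
We show that, for algorithms that observe the value and a subgradient of $f_t$ at $x_t$, the bounds \eqref{eq:da} are essentially the only regret bounds in the relative setting. On a problem of dimension polynomial in the horizon, every such algorithm is matched by DA with some fixed schedule. The match holds for all horizons and all values of $R(z)$ at once, and with the exact leading constant (Theorem~\ref{thm:main}). The algorithm may be randomized and may use $\X$ and $R$ in any way. Two consequences follow.
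\begin{itemize}
\item The constant $2$ in the anytime bound is optimal (Corollary~\ref{cor:anytime}). The optimal constant for a known horizon is $\sqrt2$.
\item Regret $a\gtrsim\log T$ against the minimizer of $R$ forces regret of order $T/a$ against some other point (Corollary~\ref{cor:comparator}). Adapting to $R(z)$ therefore has a polynomial cost.
\end{itemize}
Extending the construction, we show that the product of an algorithm's regrets on relative strongly convex losses and on convex losses is $\Omega(T)$ (Theorem~\ref{thm:sc}). This trade-off is tight. In particular, the $O(\sqrt T)$ and $O(\log T)$ bounds of \citet{Zhou20} cannot be achieved by a single first-order algorithm.

\subsection{Related Work}

Relative Lipschitz continuity is due to \citet{Lu19}, and relative strong convexity appears in \citet{BHR07} and \citet{LFN18}. \citet{ABM20} study OCO under a related Riemannian condition. Several forms of adaptivity are known in these settings. \citet{AM21} adapt to an unknown continuity constant in offline optimization. \citet{Sav23} adapt to relative strong convexity parameters that are revealed to the player after each round. \citet{JC23} obtain comparator-adaptive regret when gradient norms grow at most linearly in $\norm{x}$. Our results show that the second does not extend to unrevealed parameters, and that the third does not extend to general $R$.

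The regret lower bounds we know of for the relative setting are inherited from the classical one. \citet{ABRT08} show that $L\sqrt{2KT}$ is the minimax regret on a Euclidean ball for known $T$. \citet{MH26} find the exact known-horizon value for projected span methods, and give a horizon-free schedule within a factor $\sqrt2$ of it for convex losses. \citet{LS14} show that an unknown horizon can increase the minimax regret. \citet{HLPR20} determine the optimal anytime regret for two experts, $\frac{\gamma}{2}\sqrt T$ with $\gamma\approx1.307$. Viewed as a linear game on an interval, this shows that the constant $2$ above cannot be replaced by less than $\sqrt2\,\gamma\approx1.85$. We close the remaining gap for first-order algorithms.

Closest in spirit is the work of \citet{DTAB22}. By designing the objective and the reference function together, they show that Bregman first-order methods cannot be accelerated under relative smoothness. We also design both, but our setting is online and non-smooth, and we put no restriction on the form of the updates. Trade-offs like that of Corollary~\ref{cor:comparator} are known for multi-armed bandits \citep{Lat15}. Our proof shows that gradient feedback can behave like bandit feedback in this respect. It uses three standard tools: hiding information inside a maximum of affine functions \citep{NY83}, exponentially many nearly orthogonal vectors as in \citet{Fel16}, and the smoothing of \citet{Nes05}.

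\section{Formal Definitions}\label{sec:defs}

All spaces are finite-dimensional and $\norm{\cdot}$ is the Euclidean norm. An \textbf{instance} is a pair $(\X,R)$ in which $\X$ is a compact convex set, $R$ is convex and differentiable on an open convex set containing $\X$, and $\min_\X R=0$. The \textbf{Bregman divergence} of $R$ is $D_R(y,x):=R(y)-R(x)-\ip{\nabla R(x)}{y-x}$. Losses are finite convex functions on an open convex set containing $\X$, and their subgradients are taken on that set. We use the definitions of \citet{Zhou20}.

\begin{definition}[Relative Lipschitz continuity and strong convexity]\label{def:rel}
A convex function $f$ is \textbf{$L$-Lipschitz} relative to $R$ on $\X$ if
\[
\ip{g}{x-y}\le L\sqrt{2D_R(y,x)},\qquad\forall x,y\in\X,\ \forall g\in\partial f(x).
\]
It is \textbf{$M$-strongly convex} relative to $R$ on $\X$ if
\[
f(y)\ge f(x)+\ip{g}{y-x}+MD_R(y,x),\qquad\forall x,y\in\X,\ \forall g\in\partial f(x).
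\]
\end{definition}

A \textbf{first-order algorithm} $\A$ chooses $x_t\in\X$ as a measurable function of a random seed and of the earlier feedback $(f_i(x_i),g_i)_{i<t}$, where $g_i\in\partial f_i(x_i)$. It may be tailored to the instance and to all parameters in our theorems. DA, mirror descent and dual-stabilized mirror descent \citep{FHPF20} are first-order algorithms. FTRL on the exact losses is not.

\begin{definition}[Worst-case regret]
For $K\ge0$ and $T\ge1$, let
\[
\Reg_\A(K,T):=\sup\ \E\Bigl[\,\max_{z\in\X\colon R(z)\le K}\Regret_T(z)\Bigr],
\]
where the supremum is over adversaries whose losses are $1$-Lipschitz relative to $R$. Define $\Reg^M_\A(K,T)$ in the same way, with losses that are also $M$-strongly convex relative to $R$.
\end{definition}

\subsection{Conventions and Assumptions}

As in \citet{Zhou20}, the adversary chooses $f_t$ after seeing $x_t$. For a deterministic algorithm, $\Reg_\A$ is simply the worst case over fixed loss sequences. Our adversaries are randomized, which does not change the supremum, and their losses are differentiable at the point played.

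We take $L=1$ and $R\le1$ on $\X$ in the lower bounds. Replacing $R$ by $\bar KR$ and $f_t$ by $L\sqrt{\bar K}f_t$ gives the statements for any $L$ and any range $\bar K$. A \textbf{schedule} is a sequence $\eta_1\ge\eta_2\ge\dots>0$, and $[n]:=\{1,\dots,n\}$.

\section{Dual Averaging Matches Every First-Order Algorithm}\label{sec:main}

Given a schedule, DA \citep{Nes09} plays $x_t\in\argmin_{x\in\X}\{\eta_t\sum_{i<t}\ip{g_i}{x}+R(x)\}$. Up to a shift in the indexing of the steps, the following bound is due to \citet[Sections~3.1 and~4]{Zhou20}. Appendix~\ref{app:main} includes its short proof.

\begin{proposition}\label{prop:da}
On every instance, DA satisfies $\Reg_{\mathrm{DA}}(K,T)\le K/\eta_T+\frac12\sum_{t=1}^T\eta_t$ for all $K\ge0$ and $T\ge1$.
\end{proposition}

Our main result is a converse. The instance is described in Section~\ref{sec:instance}, and the proof is in Appendix~\ref{app:main}.

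\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $N\ge1$. There is an instance of dimension $O(N^2\delta^{-3}\log(2/\delta))$, with $R\le1$ on $\X$, that has the following property. For every first-order algorithm $\A$ there is a schedule $(\eta_t)_{t\le N}$ such that
\[
\Reg_\A(K,T)\ \ge\ (1-\delta)\Bigl(\frac{K}{\eta_T}+\frac12\sum_{t=1}^T\eta_t\Bigr)-\frac{250}{\delta^2}(1+\ln T),
\qquad\forall K\in[0,1],\ \forall T\in[N].
\]
\end{theorem}

The schedule depends on $\A$ but not on $K$ or $T$. So whatever compromise between horizons and comparison points $\A$ makes on this instance, DA can make it on every instance, up to the stated slack.

In our instance $R$ is minimized at $0$ and $R(z)=D_R(z,0)$. The theorem therefore also applies to bounds stated in terms of the divergence from the initial point, such as the one for dual-stabilized mirror descent in \citet[Section~5.1]{Zhou20}. Moreover, each of our losses is linear near the point played, so the theorem still holds if the player observes derivatives of all orders there.

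\paragraph{Example {\rm(The logarithmic term is necessary)}.}
Let $\A$ always play a minimizer $x_1$ of $R$. Since $D_R(z,x_1)\le R(z)$, on every instance we have $\Reg_\A(K,T)\le T\sqrt{2K}$. Suppose that the inequality of Theorem~\ref{thm:main} holds for $\A$ with $\delta=1/2$ and an additive term $E_T\le T$. Taking $K=1$ gives $1/\eta_T\le5T$ for all $T$. Taking $K=0$ then gives $E_T\ge\frac14\sum_{t\le T}\eta_t\ge\frac1{20}\ln T$.

\subsection{Unknown Horizon}

With $\eta_t=1/\sqrt t$, Proposition~\ref{prop:da} gives $\Reg_{\mathrm{DA}}(1,T)\le2\sqrt T$ for all $T$. No smaller constant is possible, even if any fixed number of initial rounds is ignored.

\begin{corollary}\label{cor:anytime}
For every $c<2$ and $T_0\ge1$ there is an instance with $R\le1$ on $\X$ on which every first-order algorithm $\A$ has $\Reg_\A(1,T)>c\sqrt T$ for some $T\ge T_0$.
\end{corollary}

By Theorem~\ref{thm:main} it suffices to show that no schedule beats the constant $2$ in \eqref{eq:da}. We do this in Appendix~\ref{app:main}.

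\subsection{Unknown Comparison Point}

Take $\delta=1/2$ in Theorem~\ref{thm:main} and put $E_T:=1000(1+\ln T)$. Then $\Reg_\A(0,T)+E_T\ge T\eta_T/4$ and $\Reg_\A(K,T)+E_T\ge K/(2\eta_T)$. Multiplying the two inequalities gives the following.

\begin{corollary}\label{cor:comparator}
On the instance of Theorem~\ref{thm:main} with $\delta=1/2$, every first-order algorithm satisfies
\[
\bigl(\Reg_\A(0,T)+E_T\bigr)\bigl(\Reg_\A(K,T)+E_T\bigr)\ge KT/8,\qquad\forall K\in[0,1],\ \forall T\in[N].
\]
\end{corollary}

DA with the constant step $2a/T$ has regret at most $a+KT/(2a)$, so this is the right trade-off. For Euclidean Lipschitz losses, parameter-free algorithms achieve regret $\widetilde O(1+\sqrt{R(z)T})$. In the relative setting, the corollary rules out even $O\bigl(T^{\alpha}(1+\sqrt{R(z)T})\bigr)$ for every $\alpha<1/4$.

\section{The Hard Instance}\label{sec:instance}

Fix integers $d\ge10$ and $N\ge1$, and set
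\[
\kappa:=\frac1d,\qquad \Delta:=\frac{\kappa^2}{5},\qquad n:=4dN,\qquad \eps:=\frac1n,\qquad \beta:=\frac{1+\kappa}{(1-\kappa)^2}.
\]
The lemmas of this section are proved in Appendix~\ref{app:instance}.

\paragraph{Intuition.}
The adversary hides a word of $n$ letters. The vertex of the domain that corresponds to this word gains about $\Delta$ per round relative to the origin. A player who puts mass $s$ away from the origin pays about $\Delta s$, and the gradient shows it about $2\Delta^2ns$ letters. Reading the whole word thus costs about $1/(2\Delta)$, at whatever speed it is done. Once the word has been read, the adversary starts a new one. A player who spends $m$ rounds per word pays $T/(2\Delta m)$ in total and misses a gain of $\Delta m$. These are the two terms of \eqref{eq:da} for $\eta=1/(\Delta m)$.

The difficulty is to make such losses relative Lipschitz on the \emph{whole} domain. A gradient that involves few letters is steep, and convexity forces the steepness to persist along the segment from the point played to the hidden vertex. We build a regularizer with enough curvature near every ray from the origin to a vertex. Away from the hidden ray, we cover the steep linear function by a second, gentle affine function, which the player never sees.

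\subsection{The Domain and the Regularizer}

A \textbf{word} is an element $\xi\in[d]^n$. Let $r:=\lceil4nd^2\ln d\rceil$, and fix unit vectors $v_\xi\in\Reals^r$ with $|\ip{v_\xi}{v_\zeta}|\le\kappa$ for all $\xi\ne\zeta$. Independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have this property with positive probability. Indeed, there are fewer than $d^{2n}/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-r\kappa^2/2}\le2d^{-2n}$.

In the space of triples $x=(s,U,v)\in\Reals\times\Reals^{n\times d}\times\Reals^r$, define
\[
a_\xi:=(1,U^\xi,v_\xi),\qquad U^\xi_{ij}:=n^{-1/2}\,\mathbf 1[\xi_i=j],\qquad
\Y:=\conv\bigl(\{0\}\cup\{a_\xi\colon\xi\in[d]^n\}\bigr).
\]
We use the following linear functions of $x=(s,U,v)$, and identify each with its gradient:
\[
s(x):=s,\qquad u_{ij}(x):=\sqrt n\,U_{ij},\qquad k_{ij}:=s-u_{ij},\qquad
\rho_\xi(x):=\frac{s-\ip{v_\xi}{v}}{1-\kappa},\qquad \lambda_\xi:=s-\rho_\xi .
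\]
If $x$ is written as a non-negative combination of the $a_\zeta$, then $s(x)$ is the total mass and $k_{ij}(x)$ is the mass of the words whose $i$-th letter is not $j$. The value $\rho_\xi(x)$ is approximately the mass of the words other than $\xi$. For non-empty $I\subseteq[n]$, put $k_{\xi,I}:=\frac1{|I|}\sum_{i\in I}k_{i\xi_i}$. This function depends only on $I$ and on the letters of $\xi$ in $I$.

Let $C_{ij}:=\conv(\{0\}\cup\{\lambda_\xi\colon\xi_i=j\})$ and define
\[
e_{ij}(x):=\max_{c\in C_{ij}}\Bigl\{\ip{c}{x}-\frac\eps2\norm c^2\Bigr\},\qquad
w_{ij}:=s+\eps-e_{ij},\qquad
\phi_{ij}:=e_{ij}+\frac{(u_{ij}-e_{ij})^2}{w_{ij}} .
\]
Roughly, $e_{ij}$ is the mass of the heaviest word with $i$-th letter $j$, and $w_{ij}$ is the remaining mass. On the set $\mathcal D$ where all $w_{ij}$ are positive, let
\[
\phi:=\frac1n\sum_{i\in[n],\,j\in[d]}\phi_{ij},\qquad h:=(1-2\kappa)\,\phi+\frac\kappa2\norm\cdot^2 .
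\]
The next lemma says that $\phi$ has range at most $1$, and yet its curvature grows like $1/\rho_\xi$ near the ray through $a_\xi$.

\begin{lemma}\label{lem:reg}
The set $\mathcal D$ is open and convex and contains $\Y$. The functions $\phi$ and $h$ are convex, differentiable and non-negative on $\mathcal D$, and $h\le s$ on $\Y$. For every word $\xi$, every non-empty $I\subseteq[n]$ and all $x,y\in\Y$,
\begin{equation}\label{eq:key}
k_{\xi,I}(x)-k_{\xi,I}(y)\le\sqrt{\frac n{|I|}\bigl(\rho_\xi(x)+2\eps\bigr)D_\phi(y,x)}+3\norm{x-y}.
\end{equation}
\end{lemma}

\subsection{The Losses}

For $\sigma\in[0,1]$ let $\nu(\sigma):=\lceil2\beta\Delta^2n\sigma\rceil+1$. For a word $\xi$ and a set $I\subseteq[n]$ of size $\nu(\sigma)$, define
\[
\ell_{\xi,I,\sigma}:=(1-2\kappa)\Delta\,\Bigl(2\max\Bigl\{k_{\xi,I},\ d\Bigl(\rho_\xi-\frac{1+\kappa}{1-\kappa}\,\sigma-\eps\Bigr)\Bigr\}-s\Bigr).
\]

\begin{lemma}\label{lem:loss}
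The convex function $\ell=\ell_{\xi,I,\sigma}$ has the following properties.
\begin{enumerate}
\item[(i)] It is $1$-Lipschitz relative to $h$ on $\Y$.
\item[(ii)] If $x\in\Y$ and $s(x)=\sigma$, then $\ell=(1-2\kappa)\Delta(2k_{\xi,I}-s)$ in a neighborhood of $x$.
\item[(iii)] For $K\in[0,1]$ we have $\ell(Ka_\xi)=-(1-2\kappa)\Delta K$. In particular, $\ell(0)=0$.
\end{enumerate}
\end{lemma}

\subsection{The Adversary}

Take $B\ge N$ copies of $\Y$, write $x=(x^{(1)},\dots,x^{(B)})$, and let
\begin{equation}\label{eq:XF}
\X:=\Bigl\{x\in\Y^B\colon\sum_{b=1}^Bs(x^{(b)})\le1\Bigr\},\qquad F(x):=\sum_{b=1}^Bh(x^{(b)}).
\end{equation}
By Lemma~\ref{lem:reg}, $(\X,F)$ is an instance with $F(0)=0$ and $F\le1$ on $\X$. Algorithm~\ref{alg:adv} describes the adversary. It divides time into \emph{epochs}, each with its own copy of $\Y$ and its own hidden word.

\begin{algorithm}[ht]
\caption{The Adversary}\label{alg:adv}
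\begin{algorithmic}
\State Draw a uniform injection $\pi\colon[N]\to[B]$ and independent uniform words $\xi^1,\dots,\xi^N$
\State Set $p_1:=1$ \Comment{$p_t$ is the epoch of round $t$}
\For{$t=1,\dots,N$}
\State Observe $x_t$ and set $p:=p_t$, $s_t:=s\bigl(x_t^{(\pi(p))}\bigr)$
\State Let $I_t$ be the first $\nu(s_t)$ unread positions of $\xi^p$, and mark them as read
\State Play $f_t(x):=\ell_{\xi^p,I_t,s_t}\bigl(x^{(\pi(p))}\bigr)$
\If{at least $(1-\kappa)n$ positions of $\xi^p$ have been read}
\State Declare epoch $p$ \emph{complete} and set $p_{t+1}:=p+1$
\Else
\State Set $p_{t+1}:=p$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $c_T$ be the number of epochs completed in the first $T$ rounds. Let $z_p\in\X$ be the point with $a_{\xi^p}$ in copy $\pi(p)$ and $0$ in the other copies. Let $\Fil_t$ be generated by the player's seed, by $\pi(1),\dots,\pi(p_t)$, and by the letters read before round $t$.

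\begin{lemma}\label{lem:adv}
Algorithm~\ref{alg:adv} is well defined, and its losses are $1$-Lipschitz relative to $F$. Against any first-order algorithm, the following hold for all $t,T,p\in[N]$.
\begin{enumerate}
\item[(i)] Both $p_t$ and $x_t$ are $\Fil_t$-measurable. On the event $p_t<p$, conditionally on $\Fil_t$, the copy $\pi(p)$ is uniform on $[B]\setminus\{\pi(1),\dots,\pi(p_t)\}$.
\item[(ii)] $\E[f_t(x_t)\mid\Fil_t]\ge0$, and $\ \E\sum_{t=1}^Tf_t(x_t)\ge\dfrac{1-9\kappa}{2\Delta}\,\E c_T$.
\item[(iii)] For $K\in[0,1]$ we have $F(Kz_p)\le K$ and $f_t(Kz_p)=-(1-2\kappa)\Delta K\cdot\mathbf 1[p_t=p]$.
\end{enumerate}
\end{lemma}

\section{Relative Strongly Convex Functions}\label{sec:sc}

If the losses are $M$-strongly convex relative to $R$, then mirror descent with steps $1/(Mt)$ has regret at most $(1+\ln T)/(2M)$ \citep[Section~5.2]{Zhou20}. We now show that a first-order algorithm cannot keep such a guarantee and also do well on convex losses. This holds even when $M$ is a known constant.

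\begin{theorem}\label{thm:sc}
There are absolute constants $M,c>0$ such that for every $T\ge1$ there is an instance of dimension $O(T^3)$, with $R\le1$ on $\X$, on which every first-order algorithm satisfies
\[
\bigl(\Reg^M_\A(0,T)+1\bigr)\bigl(\Reg_\A(1,T)+1\bigr)\ge cT .
\]
\end{theorem}

Thus regret $O(\log T)$ on the strongly convex losses forces regret $\Omega(T/\log T)$ on the convex ones. In the other direction, regret $O(\sqrt T)$ on the convex losses forces regret $\Omega(\sqrt T)$ on the strongly convex ones, so that curvature gives no benefit at all.

The proof, in Appendix~\ref{app:sc}, adds a multiple of $R$ to the losses of Algorithm~\ref{alg:adv}. Low regret on the resulting strongly convex losses forces long epochs. We then remove the curvature from the copy used in one long epoch, without changing the feedback.

The trade-off is attained by mirror descent with steps that stop decreasing.

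\begin{proposition}\label{prop:omd}
Consider an instance on which some function is both $1$-Lipschitz and $M$-strongly convex relative to $R$. Let $\tau\in[T]$ and $\eta_t:=1/(M\min\{t,\tau\})$, and let $\A$ play $x_{t+1}\in\argmin_{x\in\X}\{\eta_t\ip{g_t}{x}+D_R(x,x_t)\}$ from any $x_1\in\X$. Then, for all $K$,
\[
\Reg^M_\A(K,T)\le\frac{1+\ln\tau+T/\tau}{2M},\qquad
\Reg_\A(K,T)\le\frac{1+\ln\tau+T/\tau}{2M}+\frac{4\tau}M .
\]
\end{proposition}

For constant $M$ and $1+\ln T\le a\le\sqrt T$, the choice $\tau=\lceil T/a\rceil$ gives regrets $O(a)$ and $O(T/a)$, which matches Theorem~\ref{thm:sc}.

\section{Conclusions and Discussion}

For first-order algorithms and general reference functions, the relative-Lipschitz regret bound of \citet{Zhou20} leaves no room for improvement beyond the choice of step sizes. Its leading constants are exact. The adaptivity to the comparison point and to curvature that is nearly free for classical losses has a polynomial cost.

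Our lower bounds have three limitations. First, they use first-order feedback: a player who sees all of $f_t$ can read the hidden word from its second affine piece. Second, against randomized players they use an adversary who sees $x_t$, and we do not know the exact trade-off for oblivious adversaries. Third, they concern one carefully chosen reference function in high dimension, under the norm-free Definition~\ref{def:rel}. It would be interesting to know whether they persist under the original definition of \citet{Lu19} or the Riemannian condition of \citet{ABM20}, and which properties of $R$ restore adaptivity.

\section{Statement of Broader Impact}

This work is theoretical. It indicates that adaptive gradient methods need assumptions beyond relative Lipschitz continuity in order to retain their guarantees.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{The Upper Bound}

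\begin{proof}[Proof of Proposition~\ref{prop:da}]
Let $V_0:=0$ and $V_t:=\min_{y\in\X}\{\sum_{i\le t}\ip{g_i}{y}+R(y)/\eta_t\}$. The iterate $x_t$ minimizes $H_t:=\sum_{i<t}\ip{g_i}{\cdot}+R/\eta_t$ over $\X$. Since $R\ge0$ and the steps are non-increasing, $H_t(x_t)\ge V_{t-1}$. The optimality condition at $x_t$ and relative Lipschitz continuity give, for all $y\in\X$,
\[
H_t(y)+\ip{g_t}{y}\ge H_t(x_t)+\frac{D_R(y,x_t)}{\eta_t}+\ip{g_t}{x_t}-\sqrt{2D_R(y,x_t)}
\ge V_{t-1}+\ip{g_t}{x_t}-\frac{\eta_t}2 .
\]
Hence $V_t\ge V_{t-1}+\ip{g_t}{x_t}-\eta_t/2$. Sum over $t$, and use $V_T\le\sum_{t\le T}\ip{g_t}{z}+R(z)/\eta_T$ and the subgradient inequality.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d:=\lceil9/\delta\rceil$, so that $10\le d\le10/\delta$ and $9\kappa\le\delta$. Use the instance \eqref{eq:XF} with $B:=N$ and $R:=F$. Its dimension is $N(1+nd+r)=O(N^2d^3\log d)$.

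Run $\A$ against Algorithm~\ref{alg:adv}. Let $m_t$ be the largest number of rounds in $[t]$ that belong to a single epoch, and let $m_0:=0$. Define
\[
\eta_t:=\E\Bigl[\frac1{\Delta m_t}\Bigr],\qquad t\in[N].
\]
This is a schedule because $m_t$ is non-decreasing. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Delta\,\E m_T\ge1/\eta_T .
\end{equation}

We claim that on every run
\begin{equation}\label{eq:count}
\sum_{t=1}^T\frac1{m_t}\le c_T+1+\ln T .
\end{equation}
The rounds with $m_t>m_{t-1}$ contribute $1+\frac12+\dots+\frac1{m_T}\le1+\ln T$. They include all rounds of the first epoch. Now consider a later epoch, and let $m$ be the length of the longest epoch before it. Its $l$-th round has $m_t=\max\{m,l\}$. So at most $m$ of its rounds have $m_t=m_{t-1}$, and each of these contributes $1/m$. At most $c_T$ epochs other than the first have started by round $T$, which proves \eqref{eq:count}.

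Fix $K\in[0,1]$ and $T\in[N]$, and let $p$ be an epoch that contains $m_T$ of the first $T$ rounds. By Lemma~\ref{lem:adv}(iii), we have $R(Kz_p)\le K$ and $\sum_{t\le T}f_t(Kz_p)=-(1-2\kappa)\Delta Km_T$. Using Lemma~\ref{lem:adv}(ii), and then \eqref{eq:jensen} and \eqref{eq:count}, we obtain
\begin{align*}
\Reg_\A(K,T)&\ge\frac{1-9\kappa}{2\Delta}\,\E c_T+(1-2\kappa)\Delta K\,\E m_T\\
&\ge(1-9\kappa)\Bigl(\frac12\sum_{t=1}^T\eta_t+\frac K{\eta_T}\Bigr)-\frac{1+\ln T}{2\Delta}.
\end{align*}
Finally, $1-9\kappa\ge1-\delta$ and $1/(2\Delta)=5d^2/2\le250/\delta^2$.
\end{proof}

\subsection{Unknown Horizon}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
We may assume $c>0$. Choose $\delta\in(0,1)$ and $c'$ with $c/(1-\delta)<c'<2$. Enlarge $T_0$ so that
\[
c\sqrt T+250\delta^{-2}(1+\ln T)\le(1-\delta)c'\sqrt T,\qquad\forall T\ge T_0 .
\]
Take the instance of Theorem~\ref{thm:main} for some $N>T_0$, and suppose that $\Reg_\A(1,T)\le c\sqrt T$ for all $T\in\{T_0,\dots,N\}$. Let $(\eta_t)$ be the schedule given by the theorem, and let $S_T:=\frac12\sum_{t\le T}\eta_t$. For $T$ in this range,
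\begin{equation}\label{eq:anytime}
S_T+1/\eta_T\le c'\sqrt T .
\end{equation}
The arithmetic-geometric mean inequality gives $S_T/\eta_T\le c'^2T/4$. With $\theta:=2/c'^2>1/2$, this implies
\[
S_T-S_{T-1}=\frac{\eta_T}2\ge\frac{\theta S_T}T\ge\frac{\theta S_{T-1}}T,\qquad T_0<T\le N .
\]
Also $S_{T_0}\ge\eta_{T_0}/2\ge1/(2c'\sqrt{T_0})$ by \eqref{eq:anytime}. Therefore
\[
S_N\ge\frac1{2c'\sqrt{T_0}}\prod_{T=T_0+1}^N\Bigl(1+\frac\theta T\Bigr)=\Omega(N^\theta),
\]
where the implied constant does not depend on $N$ or $\A$. For large $N$ this contradicts $S_N\le c'\sqrt N$.
\end{proof}

\section{Proofs for Section~\ref{sec:instance}}\label{app:instance}

We begin with some elementary facts. Since $\norm{a_\xi}^2=3$ and $\kappa\le1/10$,
\begin{equation}\label{eq:norms}
\norm x\le\sqrt3\,s(x)\quad\forall x\in\Y,\qquad
\norm{\lambda_\xi}^2=\frac{1+\kappa^2}{(1-\kappa)^2}\le2,\qquad
\norm{\rho_\xi}=\frac{\sqrt2}{1-\kappa}\le2 .
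\end{equation}
We have $\rho_\xi(a_\xi)=0$, and $1\le\rho_\xi(a_\zeta)\le\frac{1+\kappa}{1-\kappa}$ for $\zeta\ne\xi$. Checking the points $0$ and $a_\zeta$ shows that on $\Y$,
\begin{equation}\label{eq:linear}
u_{ij}\ge0,\qquad\sum_{j=1}^du_{ij}=s,\qquad 0\le k_{i\xi_i}\le\rho_\xi\le\frac{1+\kappa}{1-\kappa}\,s .
\end{equation}

\subsection{The Regularizer}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix $(i,j)$ and drop these indices from $u,k,e,w,C$.

\emph{The functions $e$ and $w$.}
The function $e$ maximizes a strongly concave function of $c$ over a compact convex set, with $x$ entering linearly. So $e$ is convex and continuously differentiable, and its gradient is the maximizer \citep[Theorem~1]{Nes05}. In particular $\nabla e\in C$. Hence $w$ is concave, and by \eqref{eq:norms}
\begin{equation}\label{eq:gradw}
\norm{\nabla w}\le1+\sqrt2\le3 .
\end{equation}
Taking $c=0$ shows that $e\ge0$ everywhere. For each word $\xi$ with $\xi_i=j$, taking $c=\lambda_\xi$ shows that $e\ge\lambda_\xi-\eps$. For these words, \eqref{eq:linear} gives $\lambda_\xi\le u$ on $\Y$. So $\ip{c}{x}\le u(x)$ for all $c\in C$ and $x\in\Y$. In summary, on $\Y$ we have
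\begin{equation}\label{eq:ew}
0\le e\le u,\qquad k+\eps\le w\le\rho_\xi+2\eps\quad\text{whenever }\xi_i=j .
\end{equation}
Since each $w_{ij}$ is concave and continuous, $\mathcal D$ is open and convex. It contains $\Y$ by \eqref{eq:ew}.

\emph{Convexity and range.}
Put $\hat k:=k+\eps$. Then $u-e=w-\hat k$, so
\begin{equation}\label{eq:phi}
\phi_{ij}=s+\eps-2\hat k+q,\qquad\text{where}\quad q:=\frac{\hat k^2}{w}=\max_{\gamma\in\Reals}\bigl\{2\gamma\hat k-\gamma^2w\bigr\}\quad\text{on }\mathcal D .
\end{equation}
As a maximum of convex functions, $q$ is convex. So $\phi_{ij}$ is convex and differentiable on $\mathcal D$, and it is non-negative by its definition. On $\Y$ we have $0\le u-e\le w$, and thus $\phi_{ij}\le e+(u-e)=u$. Summing gives $\phi\le s$. By \eqref{eq:norms}, $h\le(1-2\kappa)s+\frac32\kappa s^2\le s$ on $\Y$.

\emph{Curvature.}
Fix $x,y\in\Y$ and put
\[
\gamma:=\frac{\hat k(x)}{w(x)}\in(0,1],\qquad\tilde w:=w(x)+\ip{\nabla w(x)}{y-x},\qquad D:=D_{\phi_{ij}}(y,x)=D_q(y,x).
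\]
By concavity, $\tilde w\ge w(y)>0$. Since $q(x)=2\gamma\hat k(x)-\gamma^2w(x)$ and $\nabla q(x)=2\gamma\nabla k-\gamma^2\nabla w(x)$,
\[
D=\frac{\hat k(y)^2}{w(y)}-2\gamma\hat k(y)+\gamma^2\tilde w\ \ge\ \frac{\hat k(y)^2}{\tilde w}-2\gamma\hat k(y)+\gamma^2\tilde w
=\Bigl(\gamma\sqrt{\tilde w}-\frac{\hat k(y)}{\sqrt{\tilde w}}\Bigr)^2 .
\]
Suppose first that $\tilde w\ge w(x)$. The expression in parentheses is increasing in $\tilde w$, so
\[
\sqrt D\ge\gamma\sqrt{w(x)}-\frac{\hat k(y)}{\sqrt{w(x)}}=\frac{k(x)-k(y)}{\sqrt{w(x)}} .
\]
If instead $\tilde w<w(x)$, then by \eqref{eq:gradw}
\[
k(x)-k(y)=\gamma\bigl(w(x)-\tilde w\bigr)+\bigl(\gamma\tilde w-\hat k(y)\bigr)\le3\norm{x-y}+\sqrt{\tilde wD}.
\]
In both cases,
\[
k_{ij}(x)-k_{ij}(y)\le\sqrt{w_{ij}(x)\,D_{\phi_{ij}}(y,x)}+3\norm{x-y}.
\]
Now take $j=\xi_i$, bound $w_{ij}(x)$ by \eqref{eq:ew}, and average over $i\in I$. Concavity of the square root and the inequality $\sum_{i\in I}D_{\phi_{i\xi_i}}(y,x)\le nD_\phi(y,x)$ give \eqref{eq:key}.
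\end{proof}

\subsection{The Losses}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write $\bar\sigma:=\frac{1+\kappa}{1-\kappa}\sigma+\eps$, so that the two terms of the maximum are $k_{\xi,I}$ and $d(\rho_\xi-\bar\sigma)$.

If $x\in\Y$ and $s(x)=\sigma$, then \eqref{eq:linear} gives $d(\rho_\xi(x)-\bar\sigma)<0\le k_{\xi,I}(x)$. This proves (ii). Both $k_{\xi,I}$ and $\rho_\xi$ vanish at $Ka_\xi$, which proves (iii).

For (i), fix $x,y\in\Y$. Every subgradient of $\ell/(1-2\kappa)$ at $x$ is a convex combination of those among
\[
g':=\Delta(2k_{\xi,I}-s)\qquad\text{and}\qquad g'':=\Delta(2d\rho_\xi-s)
\]
whose term attains the maximum at $x$. We show that each such vector $g$ satisfies
\begin{equation}\label{eq:piece}
\ip{g}{x-y}\le\sqrt{2D_\phi(y,x)}+\kappa\norm{x-y}.
\end{equation}
For $g''$ this holds because $\norm{g''}\le\Delta(4d+1)\le\kappa$, by \eqref{eq:norms}.

Suppose that the first term attains the maximum at $x$. By \eqref{eq:linear},
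\[
\rho_\xi(x)-\bar\sigma\le\kappa\,k_{\xi,I}(x)\le\kappa\,\rho_\xi(x).
\]
Hence $\rho_\xi(x)+2\eps\le\bar\sigma/(1-\kappa)+2\eps\le\beta\sigma+4\eps$. Since $n\eps=1$ and $8\Delta^2\le1$, it follows that
\[
2\Delta^2n\bigl(\rho_\xi(x)+2\eps\bigr)\le2\beta\Delta^2n\sigma+1\le|I| .
\]
Now \eqref{eq:key} gives $\ip{g'}{x-y}\le\sqrt{2D_\phi(y,x)}+7\Delta\norm{x-y}$. As $7\Delta\le\kappa$, this proves \eqref{eq:piece}.

By \eqref{eq:piece} and the Cauchy--Schwarz inequality, every $g\in\partial\ell(x)$ satisfies
\begin{align*}
\ip{g}{x-y}&\le(1-2\kappa)\sqrt{2D_\phi(y,x)}+\kappa\norm{x-y}\\
&\le\sqrt{(1-2\kappa)+\kappa}\ \sqrt{2(1-2\kappa)D_\phi(y,x)+\kappa\norm{x-y}^2}\ \le\ \sqrt{2D_h(y,x)} .\qedhere
\end{align*}
\end{proof}

\subsection{The Adversary}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
At the start of each round, more than $\kappa n$ positions of the current word are unread. Since $\beta\le2$ and $\kappa n=4N\ge4$, we have $\nu(s_t)\le4\Delta^2n+2\le\kappa n$. So $I_t$ exists. The losses are $1$-Lipschitz relative to $F$ by Lemma~\ref{lem:loss}(i), because $D_F(y,x)\ge D_h(y^{(b)},x^{(b)})$ for every $b$. Part (iii) follows from $h\le s$ and Lemma~\ref{lem:loss}(iii).

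By Lemma~\ref{lem:loss}(ii), the feedback in round $t$ is determined by $x_t$, $\pi(p_t)$, $I_t$ and the letters of $\xi^{p_t}$ in $I_t$. By induction, $p_t$, $x_t$, $s_t$ and $I_t$ are $\Fil_t$-measurable. The interaction therefore has the same law if each copy is drawn only when its epoch starts, and each letter only when it is read. This proves (i). It also shows that, conditionally on $\Fil_t$, the letters read in round $t$ are uniform on $[d]$.

By \eqref{eq:linear}, the average of $k_{ij}$ over $j\in[d]$ is $(1-\kappa)s$ on $\Y$. Thus
\begin{equation}\label{eq:pay}
\E[f_t(x_t)\mid\Fil_t]=(1-2\kappa)\Delta\bigl(2(1-\kappa)s_t-s_t\bigr)=(1-2\kappa)^2\Delta s_t\ge0 .
\end{equation}
A complete epoch has at most $N$ rounds and reads at least $(1-\kappa)n$ letters. Summing over its rounds,
\[
(1-\kappa)n\le\sum_t\nu(s_t)\le2\beta\Delta^2n\sum_ts_t+2N\le2\beta\Delta^2n\sum_ts_t+\kappa n .
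\]
So on every run, $\sum_{t\le T}s_t\ge c_T(1-2\kappa)/(2\beta\Delta^2)$. Combining this with \eqref{eq:pay} gives
\[
\E\sum_{t=1}^Tf_t(x_t)\ge\frac{(1-2\kappa)^3}{2\beta\Delta}\,\E c_T .
\]
Finally, $(1-2\kappa)^3/\beta\ge(1-2\kappa)^3(1-\kappa)^3\ge1-9\kappa$, which proves (ii).
\end{proof}

\section{Proofs for Section~\ref{sec:sc}}\label{app:sc}

We need two more estimates on $h$. The second says that a player with very little mass on a copy has a nearly flat tangent there.

\begin{lemma}\label{lem:tangent}
For every $x\in\Y$ and every word $\xi$,
\[
\norm{\nabla h(x)}\le6d\qquad\text{and}\qquad h(x)+\ip{\nabla h(x)}{a_\xi-x}\le\min\{1,\ 8dn\,s(x)\}.
\]
\end{lemma}

\begin{proof}
Let $\gamma_{ij}:=(k_{ij}(x)+\eps)/w_{ij}(x)\in(0,1]$. By \eqref{eq:phi},
\[
\nabla\phi_{ij}(x)=(2\gamma_{ij}-1)\nabla s-\gamma_{ij}^2\nabla w_{ij}(x)+2(1-\gamma_{ij})\nabla u_{ij}.
\]
The first two terms together have norm at most $4$, by \eqref{eq:gradw}. The $nd$ vectors $\nabla u_{ij}$ are orthogonal and have norm $\sqrt n$. Hence $\norm{\nabla h(x)}\le4d+2\sqrt d+\sqrt3\,\kappa\le6d$.

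Let $\Theta$ be the tangent value in the statement. By convexity, $\Theta\le h(a_\xi)\le1$. For the other bound, let $y\in\Y$. The definition of $e_{ij}$ gives $e_{ij}(y)\le\norm y^2/(2\eps)$, and \eqref{eq:ew} gives $\phi_{ij}\le e_{ij}+u_{ij}^2/\eps$ on $\Y$. With \eqref{eq:norms} and \eqref{eq:linear}, this yields
\[
h(y)\le\bigl(\tfrac32d+1\bigr)n\,s(y)^2+\tfrac32\kappa\,s(y)^2\le2dn\,s(y)^2 .
\]
Suppose that $\sigma:=s(x)>0$, and take $y:=(1-\sigma)x+\sigma a_\xi$, so that $s(y)\le2\sigma$. The tangent of $h$ at $x$ takes the value $(1-\sigma)h(x)+\sigma\Theta$ at $y$. Therefore $\sigma\Theta\le h(y)\le8dn\sigma^2$. If $s(x)=0$, then $x=0$ minimizes $h$ on the open set $\mathcal D$, and so $\Theta=0$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $d:=18$, $N:=T$, $B:=T+8dnT$ and $M:=\Delta/10=1/16200$. Let $\X$ and $F$ be as in \eqref{eq:XF}. The dimension is $O(T^3)$. Define
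\[
R:=\tfrac12(F+F^2).
\]
Since $F$ is convex and non-negative on $\mathcal D^B$, the function $R$ is convex there. Also $R(0)=0$ and $0\le R\le1$ on $\X$.

\emph{Step 1: estimates relative to $R$.}
Fix $x,y\in\X$ and put $\omega:=\sqrt{2D_R(y,x)}$. A direct computation gives
\[
D_R(y,x)=\bigl(\tfrac12+F(x)\bigr)D_F(y,x)+\tfrac12\bigl(F(y)-F(x)\bigr)^2 .
\]
Together with $2D_F(y,x)\ge\kappa\norm{x-y}^2$, this implies
\begin{equation}\label{eq:omega}
D_F(y,x)\le\omega^2,\qquad|F(x)-F(y)|\le\omega,\qquad\norm{x-y}\le\sqrt{2d}\,\omega=6\omega .
\end{equation}
By Lemma~\ref{lem:tangent} and \eqref{eq:norms},
\[
D_F(y,x)\le F(y)+6d\sum_b\bigl(\norm{x^{(b)}}+\norm{y^{(b)}}\bigr)\le1+12\sqrt3\,d\le400 .
\]
So $D_F(y,x)\le\sqrt{400\,\omega^2}=20\omega$, and
\begin{equation}\label{eq:self}
\ip{\nabla F(x)}{x-y}=F(x)-F(y)+D_F(y,x)\le21\omega .
\end{equation}
Since $\nabla R=(\frac12+F)\nabla F$, the function $R$ is $32$-Lipschitz relative to itself. Also, by \eqref{eq:omega}, if $f$ is $1$-Lipschitz relative to $F$, then $f/2$ is $(1/\sqrt2)$-Lipschitz relative to $R$.

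\emph{Step 2: the strongly convex game.}
Let $f_t$ be the losses of Algorithm~\ref{alg:adv}, and run $\A$ against
\[
f_t^{\mathrm{sc}}:=\tfrac12f_t+MR .
\]
These losses are $M$-strongly convex relative to $R$. They are $1$-Lipschitz relative to $R$ because $1/\sqrt2+32M\le1$. The feedback for $f_t^{\mathrm{sc}}$ can be computed from the feedback for $f_t$, so Lemma~\ref{lem:adv} applies to this run. From now on, $x_t$, $p_t$ and $c_T$ refer to it. Since $f^{\mathrm{sc}}_t(0)=0$, $R\ge0$ and $1-9\kappa=1/2$,
\begin{equation}\label{eq:scregret}
a:=\Reg^M_\A(0,T)\ge\frac12\,\E\sum_{t=1}^Tf_t(x_t)\ge\frac{\E c_T}{8\Delta}\ge0 .
\end{equation}
Let $\Lambda_p$ be the number of rounds in epoch $p$, which is $0$ if the epoch never starts. Let $J:=\lfloor2\E c_T\rfloor+1$. By Markov's inequality, $c_T<J$ with probability at least $1/2$. In that case $\Lambda_1+\dots+\Lambda_J=T$. Moreover, $J\le16\Delta a+1\le a+1$ by \eqref{eq:scregret}. Hence there is a deterministic $p\in[T]$ with
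\begin{equation}\label{eq:long}
\E\Lambda_p\ge\frac T{2J}\ge\frac T{2(a+1)} .
\end{equation}

\emph{Step 3: a convex game with the same feedback.}
Fix this $p$, and let $b:=\pi(p)$. Let $F_t$ be $F$ with its $b$-th summand replaced by the tangent at $x_t^{(b)}$, that is,
\[
F_t(y):=h(x_t^{(b)})+\ip{\nabla h(x_t^{(b)})}{y^{(b)}-x_t^{(b)}}+\sum_{b'\ne b}h(y^{(b')}).
\]
With $\theta_t:=\frac12+F(x_t)\in[\frac12,\frac32]$, define the convex losses
\[
f_t^{\mathrm{cx}}:=\begin{cases}\frac12f_t+M\bigl(R(x_t)+\theta_t(F_t-F(x_t))\bigr)&\text{if }p_t\le p,\\[2pt]0&\text{if }p_t>p.\end{cases}
\]
By Lemma~\ref{lem:tangent}, $\norm{\nabla F_t(x)-\nabla F(x)}\le12d=216$ for all $x\in\X$. So \eqref{eq:omega} and \eqref{eq:self} give $\ip{\nabla F_t(x)}{x-y}\le(21+216\cdot6)\,\omega=1317\,\omega$. Since $1/\sqrt2+\frac32\cdot1317M\le1$, each $f_t^{\mathrm{cx}}$ is $1$-Lipschitz relative to $R$.

While $p_t\le p$, the losses $f_t^{\mathrm{cx}}$ and $f_t^{\mathrm{sc}}$ have the same value and the same gradient at $x_t$. With the same seed, $\A$ therefore plays the same points in both games until epoch $p$ is complete. Later rounds contribute no regret in the convex game.

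\emph{Step 4: regret in the convex game.}
For $p_t\le p$ we have
\[
f_t^{\mathrm{cx}}(x_t)-f_t^{\mathrm{cx}}(z_p)=\tfrac12f_t(x_t)-\tfrac12f_t(z_p)+M\theta_t\bigl(F(x_t)-F_t(z_p)\bigr).
\]
Here $F(x_t)\ge0$, and Lemma~\ref{lem:tangent} gives $F_t(z_p)\le\min\{1,8dn\,s(x_t^{(b)})\}$. By Lemma~\ref{lem:adv}(iii) and the inequality $\frac12(1-2\kappa)\Delta-\frac32M\ge\Delta/4$,
\[
f_t^{\mathrm{cx}}(x_t)-f_t^{\mathrm{cx}}(z_p)\ge\tfrac12f_t(x_t)+\frac\Delta4\,\mathbf 1[p_t=p]-12Mdn\,s(x_t^{(b)})\,\mathbf 1[p_t<p].
\]
Take expectations conditionally on $\Fil_t$. The first term is non-negative by Lemma~\ref{lem:adv}(ii). For the last term, recall that $\sum_{b'}s(x_t^{(b')})\le1$. On the event $p_t<p$, Lemma~\ref{lem:adv}(i) therefore gives
\[
\E[s(x_t^{(b)})\mid\Fil_t]\le\frac1{B-T}=\frac1{8dnT}.
\]
The event $p_t\le p$ is $\Fil_t$-measurable. Summing over $t$ and using \eqref{eq:long}, we conclude that
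\[
\Reg_\A(1,T)\ge\frac\Delta4\,\E\Lambda_p-\frac32M\ge\frac{\Delta T}{8(a+1)}-1 .
\]
This proves the theorem with $c:=\Delta/8$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop:omd}]
We first bound the divergence. (\citealp[Section~3.2]{Zhou20}, discuss a similar boundedness phenomenon.) Let $f$ be $1$-Lipschitz and $M$-strongly convex relative to $R$. For $x,y\in\X$, take $g\in\partial f(x)$ and $g'\in\partial f(y)$, and let $S:=D_R(x,y)+D_R(y,x)$. Then
\[
MS\le\ip{g-g'}{x-y}\le\sqrt{2D_R(y,x)}+\sqrt{2D_R(x,y)}\le2\sqrt S .
\]
So $D_R\le4/M^2$ on $\X\times\X$.

The rest is the usual analysis of mirror descent. For $z\in\X$, the optimality condition at $x_{t+1}$ gives
\[
\eta_t\ip{g_t}{x_{t+1}-z}\le D_R(z,x_t)-D_R(z,x_{t+1})-D_R(x_{t+1},x_t).
\]
Relative Lipschitz continuity gives $\eta_t\ip{g_t}{x_t-x_{t+1}}\le\eta_t^2/2+D_R(x_{t+1},x_t)$. Add the two inequalities, divide by $\eta_t$ and sum over $t$. With $1/\eta_0:=0$, the difference $1/\eta_t-1/\eta_{t-1}$ equals $M$ for $t\le\tau$ and $0$ afterwards. Hence
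\[
\sum_{t=1}^T\ip{g_t}{x_t-z}\le\frac12\sum_{t=1}^T\eta_t+M\sum_{t=1}^\tau D_R(z,x_t).
\]
The first term on the right is at most $(1+\ln\tau+T/\tau)/(2M)$. For convex losses, the left side bounds the regret, and the second term on the right is at most $4\tau/M$. For $M$-strongly convex losses, the regret is at most the left side minus $M\sum_{t\le T}D_R(z,x_t)$, which cancels that second term.
\end{proof}

\end{document}
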